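# The Relaxation Time of Discrete Hit-and-Run over Subsets of Integer Hyper-rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence rate of Discrete Hit-and-Run (DHR), the sampler of Baumert et al., on a subset $S$ of an $n$-dimensional integer hyper-rectangle with longest side $L$. For the uniform target and every $S$, we determine the relaxation time within a factor $O(\log(nL))$, in terms of the matrix logarithm of a Green function. We also remove the factor $nL^2$ from the canonical path bound of Baumert et al., which leaves a bound that is attained up to a constant.

Convexity gives more for the uniform target. Suppose $S$ consists of the lattice points of a down-closed convex body between $[0,r]^n$ and $[0,R]^n$, where $n\ge2$ and $r\ge40n(1+\log n)$. Then the relaxation time is $O(n^2R^2/r^2)$, whatever the mesh and the enclosing hyper-rectangle, and this order is optimal. On a general convex body, given a warm start and a sufficiently fine mesh, DHR matches the Kook–Vempala bound for continuous Hit-and-Run. An arbitrary target $\pi$ increases the relaxation time by at most the factor $\max\pi/\min\pi$. All bounds count DHR iterations.

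## 1 Introduction

We consider sampling from a distribution $\pi>0$ on a set $S\subseteq H$, where $H\subset\mathbb Z^n$ is a hyper-rectangle with $L$ points on its longest side, and both $S$ and $\pi$ are given by oracles. The problem arises in black-box optimization and in approximate counting. A walk confined to neighboring points of $S$ need not be irreducible. Baumert, Ghate, Kiatsupaibul, Shen, Smith and Zabinsky [3] therefore introduced Discrete Hit-and-Run (DHR). It replaces the random line of Smith's Hit-and-Run [18] by a *Biwalk*, a pair of random walks run until they leave $H$.

The main finite-time result of [3], its Theorem 4.1, concerns uniform $\pi$. Let $\Gamma$ assign a path through points of $S$ to each ordered pair of distinct points. Suppose that each path has at most $\gamma$ edges, each edge has $l_1$ length at most $I$, and each directed edge lies on at most $S(\Gamma)$ paths. The theorem bounds the $\epsilon$ mixing time by

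$$
nL^2\cdot 4(2n)^I\,\frac{\gamma\,S(\Gamma)}{|S|}\,\log\frac{|S|}{\epsilon}. \tag{1}
$$

For general $\pi$, Theorem 5.1 of [3] adds a factor $a_\pi^{-2}$, where $a_\pi=\min\pi/\max\pi$. No lower bounds are proved there. On a cube of side $L$, the coefficient of the logarithm in (1) has order $n^3L^4$, so the guarantee worsens rapidly as the mesh is refined.

We know of no later improvement of (1) for DHR. Mete et al. [15] obtained finite-time bounds for different chains, whose biwalks follow fixed patterns. The continuous theory is much further along. Following Lovász [13] and Lovász and Vempala [14], Chen and Eldan [6] and Zhang [19] related Hit-and-Run to isoperimetric constants. Kook and Vempala [11] proved that its relaxation time is $O(n^2C_P/r^2)$ on a convex body with inradius $r$ and Poincaré constant $C_P$.

We have two aims: to find the rate of DHR on an arbitrary set, and to bring the convex case up to the continuous theory. For uniform $\pi$ we prove the following.

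1. For every $S$, the relaxation time is at most $1+4(2n)^I\gamma S(\Gamma)/|S|$. This is a special case of a stronger bound that rewards long Biwalks (Theorem 4.1).
2. For every $S$, an explicit network determines the relaxation time within a factor $O(\log(nL))$ (Theorem 4.2).
3. On a convex body with a sufficiently fine mesh, $O(n^2C_Pr^{-2}\log(M/\epsilon))$ iterations suffice from an $M$-warm start (Theorem 4.5).
4. On a sufficiently large down-closed convex body with aspect ratio $R/r$, the relaxation time is $O(n^2R^2/r^2)$, and this is optimal (Theorem 4.7). For a large cube, $n^3L^4$ becomes $n^2$.

For general $\pi$, we replace $a_\pi^{-2}$ by $a_\pi^{-1}$. These results count iterations, each of which simulates a Biwalk of expected length $O(nL^2)$. When a large convex body is accessible at non-lattice points, one can instead round a continuous sample, as Kannan and Vempala [9] do.

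The proof of (1) estimates individual transition probabilities, and a long Biwalk makes each of them small. We show instead that one iteration smooths every function, and that a longer Biwalk smooths more. Applying a Poincaré inequality to a smoothed function is a known strategy, developed for continuous state spaces by Andrieu and Power [2]. The new ingredient is the martingale estimate in Theorem 2.3, which needs no regularity of $S$. For convex sets we combine it with the divergence-equation method of [11], a Hardy inequality of Davies [7], and randomized rounding as in [9].

Section 2 describes DHR and proves the smoothing estimate. Section 3 collects known tools. Sections 4 and 5 treat uniform and arbitrary targets, and Section 6 concludes.

## 2 Discrete Hit-and-Run and Its Smoothing Property

Throughout, $|S|\ge2$, and $C$ denotes an absolute constant that may change from line to line. Let $W$ be the $H\times H$ matrix with $W(x,y)=1/(2n)$ for nearest neighbors and zero otherwise. Put $\kappa(x)=1-\sum_yW(x,y)$. The *killed walk* $X_0,X_1,\dots$ moves according to $W$. From $x$ it enters an absorbing state $\dagger$ with probability $\kappa(x)$.

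**DHR Algorithm [3].** From the current point $x\in S$:

1. Run two independent killed walks from $x$, called *backward* and *forward*. Reverse the backward walk and join the two at their common starting point, obtaining a *list* $B=(z_1,\dots,z_N)$ of points of $H$.
2. Choose $t$ uniformly among the positions with $z_t\in S$.
3. Move to $z_t$ with probability $\min\{1,\pi(z_t)/\pi(x)\}$, and otherwise stay at $x$.

Let $Q=(q_{xy})$ be the transition matrix of steps 1 and 2, and $P$ that of the whole algorithm. Thus $P=Q$ for uniform $\pi$. Set $z_t=\dagger$ for $t>N$, and give each list the mass

$$
\nu(B)=\kappa(z_1)W(z_1,z_2)\cdots W(z_{N-1},z_N)\kappa(z_N).
$$

We write $\nu[\cdot]$ for integration against $\nu$. The next lemma is essentially Lemma 2.2 of [3].

**Lemma 2.1.**

1. *The measure $\nu$ is invariant under reversal of lists.*
2. *Under $\nu$, the sequence $(z_t)$ is a killed walk with finite initial measure $\kappa$.*
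3. *Fix $x$, and give mass $\nu(B)$ to every pair $(B,t)$ with $z_t=x$. This is the probability law of the Biwalk from $x$, with its starting position marked.*

*Proof.* Part 1 holds because $W$ is symmetric. For part 2, the factors after $\kappa(z_1)$ give the probability that a walk from $z_1$ follows $B$ and is then killed. For part 3, split the product at position $t$ into the probabilities of the backward and forward walks. □

It costs nothing to allow weights. Let $w$ be positive on $S$ and zero elsewhere, including at $\dagger$. Let $Q_w$ be the chain that performs step 1 and moves to $z_t$ with probability proportional to $w(z_t)$. The choice $w=1_S$ gives $Q$. Define

$$
\langle f,g\rangle_w=\sum_{x\in S}w(x)f(x)g(x),\qquad w(B)=\sum_tw(z_t),\qquad \Phi_f(B)=\frac{\sum_tw(z_t)f(z_t)}{w(B)},
$$

with $\Phi_f(B)=0$ if $B$ misses $S$. Then $Q_wf(x)$ is the mean of $\Phi_f$ over the Biwalk from $x$. By Lemma 2.1,

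$$
\langle f,Q_wg\rangle_w=\nu\big[w(B)\Phi_f\Phi_g\big]. \tag{2}
$$

This gives the following fact, which is familiar for other samplers of Hit-and-Run type [1, 16].

**Lemma 2.2.** *The chain $Q_w$ is reversible with respect to $w$ and has nonnegative eigenvalues.*

For a symmetric nonnegative matrix $c$ on $S$, write

$$
\mathcal D_c(f)=\frac12\sum_{x,y\in S}c(x,y)\big(f(x)-f(y)\big)^2 .
$$

For $k\ge1$ and $x,y\in S$, define

$$
\theta_k(x)=E_x\bigg[\frac1{\sum_{j\ge0}w(X_{jk})}\bigg]\le\frac1{w(x)},\qquad
c_k(x,y)=\frac{W^k(x,y)}{\theta_k(x)+\theta_k(y)} .
$$

When $w=1_S$, the quantity $1/\theta_1(x)$ is the harmonic mean of the number of visits to $S$ made by a walk from $x$.

**Theorem 2.3.** *For every $f:S\to\mathbb R$ and every $k\ge1$,*

$$
\mathcal D_{c_k}(Q_wf)\le\langle f-Q_wf,\;Q_wf\rangle_w .
$$

*Proof.* Put $g=Q_wf$ and $\Phi=\Phi_f$. The Biwalk from $x$ gives $\Phi$ mean $g(x)$. Lemma 2.1 and (2) therefore yield

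$$
\sum_{t\ge1}\nu\big[w(z_t)(\Phi-g(z_t))^2\big]=\nu\big[w(B)\Phi^2\big]-\langle g,g\rangle_w=\langle f-g,g\rangle_w .
$$

Let $M_t$ be the conditional expectation of $\Phi$ under $\nu$, given $z_1,\dots,z_t$. This is a bounded martingale converging to $\Phi$. Both $w(z_t)$ and $g(z_t)$ are known at time $t$, so replacing $g(z_t)$ by $M_t$ cannot increase the left side. Orthogonality of martingale increments then gives

$$
\begin{aligned}
\langle f-g,g\rangle_w&\ge\sum_{t\ge1}\sum_{j\ge0}\nu\big[w(z_t)(M_{t+(j+1)k}-M_{t+jk})^2\big]\\
&=\sum_{s\ge1}\nu\big[A_s(M_{s+k}-M_s)^2\big],
\end{aligned}\tag{3}
$$

where $A_s=w(z_s)+w(z_{s-k})+\cdots$, the sum running over positive indices.

Fix $x,y\in S$ with $W^k(x,y)>0$. The pairs $(B,s)$ with $z_s=x$ and $z_{s+k}=y$ have total mass $W^k(x,y)$. Let $E_{xy}$ denote expectation under the normalized measure on these pairs. It describes the Biwalk from $x$, with the forward walk conditioned to be at $y$ after $k$ steps.

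The variables $A_s$ and $M_s$ depend only on the backward walk, whose law is unaffected by this conditioning. Hence

$$
E_{xy}[1/A_s]=\theta_k(x),\qquad E_{xy}M_s=g(x).
$$

The conditioning event is known at time $s+k$, so $E_{xy}M_{s+k}=E_{xy}\Phi$. Call this number $h(x,y)$. Reversal preserves $\nu$ and $\Phi$, and so $h(x,y)=h(y,x)$. By Cauchy–Schwarz,

$$
E_{xy}\big[A_s(M_{s+k}-M_s)^2\big]\ge\frac{(h(x,y)-g(x))^2}{\theta_k(x)} .
$$

Keep only the terms of (3) with $z_s,z_{s+k}\in S$, and pair $(x,y)$ with $(y,x)$. The theorem follows from

$$
\frac{(h-g(x))^2}{\theta_k(x)}+\frac{(h-g(y))^2}{\theta_k(y)}\ge\frac{(g(x)-g(y))^2}{\theta_k(x)+\theta_k(y)} .\qquad\square
$$

## 3 Review of Spectral Gaps and Poincaré Inequalities

Define

$$
V_w(f)=\min_{a\in\mathbb R}\sum_{x\in S}w(x)(f(x)-a)^2,\qquad
\operatorname{gap}_w(c)=\min_{f\text{ nonconstant}}\frac{\mathcal D_c(f)}{V_w(f)} .
$$

We omit the subscript when $w=1_S$. Let $\mathcal M$ be an irreducible chain, reversible with respect to $\pi$, with nonnegative eigenvalues. If $\lambda_1$ is its second largest eigenvalue, its *relaxation time* is $t_{\rm rel}(\mathcal M)=1/(1-\lambda_1)$. This equals $1/\operatorname{gap}_\pi(c)$ for $c(x,y)=\pi(x)\mathcal M(x,y)$.

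Let $\tau_x(\epsilon)$ be the number of steps needed to come within variation distance $\epsilon<1/2$ of $\pi$, starting from $x$. By [17, Proposition 1],

$$
\tau_x(\epsilon)\le\Big\lceil t_{\rm rel}\log\frac1{\pi(x)\epsilon}\Big\rceil,\qquad
\max_x\tau_x(\epsilon)\ge\frac{t_{\rm rel}-1}{2}\log\frac1{2\epsilon}. \tag{4}
$$

Now let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex, with inradius $r$. Its Poincaré constant $C_P(\Omega)$ is the least constant for which $\operatorname{Var}F\le C_P\,E|\nabla F|^2$ under the uniform distribution. Put

$$
\beta(\Omega)=n^2C_P(\Omega)/r^2 .
$$

We use the same notation for the closure of $\Omega$. The quantity $\beta$ is invariant under translations and dilations. Moreover, $\beta\ge n/2$. Indeed, balls minimize the second moment among sets of given volume, so testing the coordinate functions gives $C_P\ge r^2/(n+2)$.

The next statement combines Lemma 1.3, Theorem 1.4 and Corollary 3.2 of [11]. The second of these is due to Zsuppán [20].

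**Theorem 3.1 (Kook and Vempala).** *For every $F\in L^2(\Omega)$ with mean zero, there is $u\in H^1_0(\Omega;\mathbb R^n)$ with $\operatorname{div}u=F$ and $\int_\Omega|\nabla u|^2\le C\beta(\Omega)\int_\Omega F^2$.*

For $y\in\Omega$, let $\|\cdot\|_y$ be the norm with open unit ball $(\Omega-y)\cap(y-\Omega)$. Let $Z$ be a standard Gaussian vector, and define $\psi(y)=(E\|Z\|_y^2)^{1/2}$. Equivalence of Gaussian moments [12, Corollary 3.2] gives $E\|Z\|_y^4\le C\psi(y)^4$.

**Proposition 3.2 (Davies [7, Section 1.5]).** *For $u\in H_0^1(\Omega)$, we have $\int_\Omega\psi^2u^2\le4\int_\Omega|\nabla u|^2$.*

*Proof.* The distance from $0$ to the nearer end of the interval $\{t:y+tv\in\Omega\}$ is $1/\|v\|_y$. Hardy's inequality on each line parallel to $v$ gives $\int\|v\|_y^2u(y)^2dy\le4\int(v\cdot\nabla u)^2$. Average over $v=Z$. □

A set $K\subset\mathbb R^n_{\ge0}$ is *down-closed* if $y\in K$ and $0\le y'\le y$ coordinatewise imply $y'\in K$.

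**Proposition 3.3 (Klartag [10]).** *A down-closed convex body $K\subseteq[0,R]^n$ has $C_P(K)\le4R^2$.*

*Proof.* Substitute $y_i=u_i^2$ with $u_i>0$. The new domain is convex because $K$ is convex and down-closed. The new density is proportional to $e^{-\phi}$, where $\phi=-\sum_i\log u_i$. The Brascamp–Lieb inequality [5] gives

$$
\operatorname{Var}F\le E\big\langle(\nabla^2\phi)^{-1}\nabla_uF,\nabla_uF\big\rangle=4E\sum_iy_i^2(\partial_{y_i}F)^2.\qquad\square
$$

## 4 DHR Relaxation Time When π is Uniform

In this section $w=1_S$, so $\theta_k\le1$. By Lemma 2.2, the estimates (4) apply to $Q$ itself, with no need to make the chain lazy.

**Theorem 4.1.** *Let $S\subseteq H$ be arbitrary. For every finite convex combination $c=\sum_k\alpha_kc_k$,*

$$
t_{\rm rel}(Q)\le1+\frac1{\operatorname{gap}(c)} . \tag{5}
$$

*In particular, for every family $\Gamma$ of canonical paths,*

$$
t_{\rm rel}(Q)\le1+4(2n)^I\,\frac{\gamma\,S(\Gamma)}{|S|}. \tag{6}
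$$

*Proof.* Apply Theorem 2.3 to an eigenfunction for $\lambda_1$, and average over $k$. This gives $\lambda_1^2\operatorname{gap}(c)\le\lambda_1(1-\lambda_1)$. Since $t_{\rm rel}=1+\lambda_1/(1-\lambda_1)$, we obtain (5).

Now take $\alpha_k=(2n)^k/D$ for $1\le k\le I$, where $D=\sum_{k=1}^I(2n)^k\le2(2n)^I$. If $u,v\in S$ are at $l_1$ distance $k$, a shortest lattice path between them stays in $H$. Hence $W^k(u,v)\ge(2n)^{-k}$, and

$$
c(u,v)\ge\frac1{4(2n)^I}\qquad\text{whenever }1\le|u-v|_1\le I. \tag{7}
$$

Cauchy–Schwarz along each canonical path, as in [17], yields

$$
V(f)=\frac1{2|S|}\sum_{x,y}(f(x)-f(y))^2\le\frac{\gamma S(\Gamma)}{2|S|}\sum_{|u-v|_1\le I}(f(u)-f(v))^2\le4(2n)^I\frac{\gamma S(\Gamma)}{|S|}\mathcal D_c(f).
$$

Together with (5), this proves (6). □

The bound (6) is attained up to a constant whenever $I\le n^2$. Take $H=\{0,\dots,I\}\times\{0\}^{n-1}$, and let $S=\{x,y\}$ consist of its endpoints. Then (6) reads $t_{\rm rel}\le1+2(2n)^I$. Let $p$ be the probability that a walk ever gains one unit along the first axis before leaving that axis. Conditioning on the first step gives $p=(1+p^2)/(2n)$. Thus $p\le1/n$, and hence $p\le(1+n^{-2})/(2n)$. Since $q_{xy}\le2p^I$, we get $t_{\rm rel}=1/(2q_{xy})\ge(2n)^I/(4e)$.

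We next give an estimate that is nearly sharp on every set. For $x,y\in S$, let $T(x,y)$ be the probability that the killed walk from $x$ makes its next visit to $S$ at $y$. The Green function of the killed walk, restricted to $S\times S$, is $G=\sum_{k\ge0}T^k$. Its matrix logarithm,

$$
\log G=\sum_{k\ge1}\frac{T^k}{k},
$$

is symmetric with nonnegative entries.

**Theorem 4.2.** *For every $S\subseteq H$ and every $f:S\to\mathbb R$,*

$$
\tfrac12\mathcal D_Q(f)\le\mathcal D_{\log G}(f)\le\big(7+6\log(nL)\big)\mathcal D_Q(f).
$$

*Consequently, with $\Lambda=\operatorname{gap}(\log G)$,*

$$
\frac1{2\Lambda}\le t_{\rm rel}(Q)\le\frac{7+6\log(nL)}{\Lambda}.
$$

*Proof.* Given a list, let $f_1,\dots,f_m$ be the values of $f$ at its successive visits to $S$, and let $\bar f$ be their mean. Lists that miss $S$ contribute zero below. Part 3 of Lemma 2.1 gives

$$
\mathcal D_Q(f)=\nu\Big[\frac1m\sum_{i<j}(f_i-f_j)^2\Big]=\nu\Big[\sum_i(f_i-\bar f)^2\Big],\qquad
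\mathcal D_{T^k}(f)=\frac12\nu\Big[\sum_{i\le m-k}(f_i-f_{i+k})^2\Big].
$$

The first inequality of the theorem follows from $1/m\le1/(j-i)$. Also, $(f_i-f_{i+k})^2\le2(f_i-\bar f)^2+2(f_{i+k}-\bar f)^2$, so

$$
\mathcal D_{T^k}(f)\le2\mathcal D_Q(f)\qquad\text{for all }k. \tag{8}
$$

For large $k$ we need a second estimate. The expected lifetime of the killed walk is at most $nL^2$ [3, Proposition 2.4]. With $b=2nL^2$, Markov's inequality and the Markov property show that the row sums of $T^k$ are at most $2^{-\lfloor k/b\rfloor}$. Therefore $\mathcal D_{T^k}(f)\le2^{1-\lfloor k/b\rfloor}V(f)$, and for every integer $J\ge1$,

$$
\sum_{k\ge Jb}\frac{\mathcal D_{T^k}(f)}k\le2^{2-J}V(f)\le2^{2-J}t_{\rm rel}(Q)\,\mathcal D_Q(f).
$$

Applying (6) to single-edge paths gives $t_{\rm rel}(Q)\le3(2n)^{nL}\le3\cdot2^{n^2L}$. With $J=n^2L+4$, the tail is thus at most $\mathcal D_Q(f)$. By (8), the terms with $k<Jb$ contribute at most $2(1+\log(Jb))\mathcal D_Q(f)$. Finally, $Jb\le6(nL)^3$ and $3+2\log6<7$. □

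A logarithm is unavoidable in this comparison. Let $n=1$, let $L$ be even, and let $S$ be the two middle points of $H$. Then $T$ has eigenvalues $1-1/L$ and $-1/L$. Hence $\Lambda=\log(L+1)$, whereas $t_{\rm rel}\ge1$.

### 4.1 Convex Body Inside a Box

Let $n\ge2$, let $K$ be a convex body, and let $S=K\cap\mathbb Z^n\subseteq H$. Put $\ell=1+\log n$ and $\rho=\lceil9\ell\rceil$. Let $\Omega$ be a nonempty open convex set with

$$
\Omega+[-\rho,\rho]^n\subseteq K, \tag{9}
$$

and define $\psi$ from $\Omega$ as in Section 3. We first bound $\theta_1$ by the weight in Davies' inequality.

**Lemma 4.3.** *If $y\in\Omega$, $x\in\mathbb Z^n$ and $|x-y|_\infty\le1$, then $\theta_1(x)\le C\psi(y)^2/n$.*

*Proof.* Write $\psi=\psi(y)$. Let $(Y_k)$ be a simple random walk on $\mathbb Z^n$ from $0$, and let $\sigma$ be the first time that $x+Y_k\notin K$. The walk from $x$ visits $S$ at least $\sigma$ times before it is killed. Hence

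$$
\theta_1(x)\le E\frac1\sigma=\sum_{k\ge1}\frac{\Pr(\sigma\le k)}{k(k+1)}. \tag{10}
$$

By (9), we have both $\|Y_\sigma\|_y\ge1$ and $|Y_\sigma|_\infty\ge\rho$.

Let $N_k$ be the largest number of the first $k$ steps taken in any one coordinate. Then

$$
Ee^{N_k}\le n\Big(1+\frac{e-1}n\Big)^k\le e^{\ell+2k/n}, \tag{11}
$$

which implies $EN_k^2\le C(\ell+k/n)^2$.

Condition on the coordinates chosen. A random sign is a constant multiple of the conditional mean of a Gaussian variable given its sign. By Jensen's inequality, replacing the signs of the steps by independent standard Gaussians therefore bounds $E\|Y_k\|_y^4$ from above, up to a constant factor. The resulting Gaussian vector has covariance at most $N_k\,\mathrm{Id}$, and adding independent centered noise cannot decrease the fourth moment of its norm. Doob's maximal inequality now gives

$$
\Pr(\sigma\le k)\le E\|Y_k\|_y^4\le C\,EN_k^2\;E\|Z\|_y^4\le C(\ell+k/n)^2\psi^4. \tag{12}
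$$

Let $k_0=\lceil n\ell\rceil\le2n\ell$. By (11), $\Pr(\sigma\le k_0)\le e^{5\ell-\rho}\le n^{-4}$. The geometric mean of this bound and (12) gives $\Pr(\sigma\le k_0)\le C\ell\psi^2/n^2\le C\psi^2/n$. This bounds the sum of the terms of (10) with $k\le k_0$.

By (12), each later term is at most $\min\{C\psi^4/n^2,k^{-2}\}$. The lemma follows because

$$
\sum_{k\ge1}\min\{a^2,k^{-2}\}\le\int_0^\infty\min\{a^2,t^{-2}\}\,dt=2a\qquad(a>0).\tag{13}
$$

□

For $A\subseteq S$, let $\mathcal N_A(g)$ be the sum of $(g(u)-g(v))^2$ over unordered nearest neighbor pairs in $A$. Since $\theta_1\le1$,

$$
\mathcal N_S(g)\le4n\,\mathcal D_{c_1}(g). \tag{14}
$$

Let $U$ be uniform on $[0,1)^n$, and define

$$
\omega(x)=\int_\Omega\Pr(\lfloor y+U\rfloor=x)\,dy .
$$

Then $0\le\omega\le1$, the function $\omega$ vanishes outside $S$, and $\sum_x\omega(x)=\operatorname{vol}\Omega$. Also, $\omega(x)=1$ whenever $x+(-1,1)^n\subseteq\Omega$.

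**Proposition 4.4.** *For each $g:S\to\mathbb R$, there is $a\in[\min g,\max g]$ such that*

$$
\sum_{x\in S}\omega(x)(g(x)-a)^2\le C\beta(\Omega)\,\mathcal D_{c_1}(g).
$$

*Proof.* Let $F(y)=Eg(\lfloor y+U\rfloor)$ be the multilinear interpolation of $g$, and let $a$ be its mean on $\Omega$. Let $\xi^i(y)$ be $\lfloor y+U\rfloor$ with its $i$th coordinate replaced by $\lfloor y_i\rfloor$. Put $\Delta_i(y)=g(\xi^i+e_i)-g(\xi^i)$. The function $F$ is Lipschitz, and $\partial_iF=E\Delta_i$ almost everywhere.

Both $\xi^i$ and $\xi^i+e_i$ lie within $l_\infty$ distance one of $y$. Lemma 4.3 gives $\psi(y)^{-2}\le Cc_1(\xi^i,\xi^i+e_i)$. For each lattice point $v$, we have $\int_{\mathbb R^n}\Pr(\xi^i(y)=v)\,dy=1$. Thus

$$
\int_\Omega\frac{|\nabla F|^2}{\psi^2}\le C\sum_i\int_\Omega E\big[c_1(\xi^i,\xi^i+e_i)\Delta_i^2\big]\le C\mathcal D_{c_1}(g).
$$

Take $u$ from Theorem 3.1 with $\operatorname{div}u=F-a$. Integrate by parts and apply Proposition 3.2 to each component of $u$. In the norm of $L^2(\Omega)$,

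$$
\|F-a\|^2=-\int_\Omega\nabla F\cdot u\le\Big\|\frac{\nabla F}\psi\Big\|\,\|\psi u\|\le C\sqrt{\beta(\Omega)\mathcal D_{c_1}(g)}\;\|F-a\| .
$$

Finally,

$$
\sum_x\omega(x)(g(x)-a)^2=\|F-a\|^2+\int_\Omega\operatorname{Var}g(\lfloor y+U\rfloor)\,dy .
$$

The rounded coordinates are independent and take at most two values each. By the Efron–Stein inequality, the variance is at most $\frac14\sum_iE\Delta_i(y)^2$. Its integral is at most $\mathcal N_S(g)/4\le n\mathcal D_{c_1}(g)$, by (14). Since $n\le2\beta(\Omega)$, the proof is complete. □

A distribution $\mu$ on $S$ is *$M$-warm* if $\mu(x)\le M/|S|$ for all $x$.

**Theorem 4.5.** *Let $n\ge2$, $M\ge1$ and $0<\epsilon<1/2$. Suppose the convex body $K$ has inradius $r\ge11\ell n^{3/2}M^2/\epsilon^2$, and let $H$ be any hyper-rectangle containing $S=K\cap\mathbb Z^n$. From an $M$-warm start, DHR is within variation distance $\epsilon$ of the uniform distribution after*

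$$
C\,\frac{n^2C_P(K)}{r^2}\,\log\frac M\epsilon
$$

*iterations.*

*Proof.* Obtain $\Omega$ by shrinking the interior of $K$ by the factor $1-\rho\sqrt n/r$ about the center of an inscribed ball of radius $r$. Then (9) holds and $\beta(\Omega)=\beta(K)=:\beta$. Considering the unit cubes centered at points of $S$ gives $|S|\le(1+\sqrt n/(2r))^n\operatorname{vol}K$. Hence

$$
\frac1{|S|}\sum_{x\in S}(1-\omega(x))=1-\frac{\operatorname{vol}\Omega}{|S|}\le\frac{(\rho+1)n^{3/2}}r\le\frac{\epsilon^2}{M^2}.
$$

Let $f_t$ be the density at time $t$ relative to the uniform distribution, and put $v_t=V(f_t)/|S|$. Then $f_{t+1}=Qf_t$, $0\le f_t\le M$ and $v_0\le M$. By Theorem 2.3,

$$
\mathcal D_{c_1}(f_{t+1})\le\langle f_t-f_{t+1},f_{t+1}\rangle\le\tfrac12|S|(v_t-v_{t+1}).
$$

Proposition 4.4, applied to $f_{t+1}$, now gives $v_{t+1}\le C\beta(v_t-v_{t+1})+\epsilon^2$. Iterating yields $v_t\le\epsilon^2+Me^{-t/(1+C\beta)}$. The variation distance is at most $\sqrt{v_t}/2$, and the claim follows. □

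### 4.2 Boxes, Wedges and Other Down-Closed Sets

For down-closed bodies we can allow every starting point. This class contains the feasible regions $\{y\ge0:Ay\le b\}$ of packing problems with nonnegative data. Suppose $K$ is convex and down-closed, with

$$
[0,r]^n\subseteq K\subseteq[0,R]^n. \tag{15}
$$

Here $r$ denotes the side of a cube rather than the inradius. For integers $0\le b<r/2$, put

$$
K^b=b\mathbf 1+(1-2b/r)K,\qquad S^b=K^b\cap\mathbb Z^n .
$$

Since $[0,2j]^n\subseteq(2j/r)K$, convexity gives

$$
K^{b+j}+[-j,j]^n\subseteq K^b. \tag{16}
$$

The following lemma controls the lattice points near the boundary.

**Lemma 4.6.** *If $n\ge2$, $b\ge1$ and $r\ge3nb$, then every $g:S\to\mathbb R$ satisfies*

$$
\sum_Sg^2\le8\sum_{S^b}g^2+Cnb^2(R/r)^2\,\mathcal N_S(g).
$$

*Proof.* Put $s=1-3b/r$, so that $s^{-n}\le4$, and put $J=4bR/r$. For $x\in S$, define

$$
x'=\lfloor s(x+U)\rfloor,\qquad x''=x'+b\mathbf 1 .
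$$

We have $x+U\in(1+1/r)K$ and $s(1+1/r)\le1-2b/r$. Down-closedness gives $x'\in(1-2b/r)K$, and so $x''\in S^b$. Moreover, $0\le x_i-x_i'\le3bR/r+1\le J$.

Walk down from $x$ to $x'$ and then up to $x''$, treating the coordinates in increasing order in each phase. This path has at most $2nJ$ edges. It stays in $S$, because each of its points is dominated by $x$ or by $x''$. By Cauchy–Schwarz,

$$
g(x)^2\le2g(x'')^2+4nJ\sum_{\{u,v\}\text{ on the path}}(g(u)-g(v))^2. \tag{17}
$$

Take expectations and sum over $x$. For each integer $j\ge0$, we have $\sum_{x_i\ge0}\Pr(x'_i=j)=1/s$. By independence of the coordinates, each value of $x'$, and hence of $x''$, receives total mass at most $4$.

Now fix an edge in direction $i$. Its use in the first phase determines $x'_j$ for $j<i$ and $x_j$ for $j>i$, and leaves at most $J$ values for $x_i$. Its use in the second phase leaves at most $b\le J$ values for $x'$. The edge therefore receives total mass at most $8J$. Substituting these bounds into (17) proves the lemma. □

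**Theorem 4.7.** *Let $n\ge2$, and let $K$ be a down-closed convex body satisfying (15) with $r\ge40n(1+\log n)$. For every hyper-rectangle $H$ containing $S=K\cap\mathbb Z^n$, and every $x\in S$,*

$$
t_{\rm rel}(Q)\le C\frac{n^2R^2}{r^2},\qquad
\tau_x(\epsilon)\le C\frac{n^2R^2}{r^2}\Big(n\log(R+1)+\log\frac1\epsilon\Big).
$$

*Conversely, for integers $R\ge r\ge n\ge2$, the box $S=H=\{0,\dots,R\}\times\{0,\dots,r\}^{n-1}$ has $t_{\rm rel}(Q)\ge n^2R^2/(Cr^2)$.*

*Proof.* Let $\Omega$ be the interior of $K^{\rho+1}$. By (16), condition (9) holds and $\omega=1$ on $S^{\rho+2}$. The inradius of $K$ is at least $r/2$, so Proposition 3.3 gives $\beta(\Omega)=\beta(K)\le16n^2R^2/r^2$.

Given $g$, choose $a$ as in Proposition 4.4. Apply Lemma 4.6 to $g-a$ twice, first in $K$ with $b=1$, and then in $K^1$ with $b=\rho+1$. The second application is legitimate because $K^1$ is a lattice translate of $(1-2/r)K$. That body has the same ratio $R/r$, and its inner cube has side $r-2\ge3n(\rho+1)$. The resulting inner body is $K^{\rho+2}$. We obtain

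$$
V(g)\le C\sum_{S^{\rho+2}}(g-a)^2+Cn\ell^2\frac{R^2}{r^2}\mathcal N_{S^1}(g)+Cn\frac{R^2}{r^2}\mathcal N_S(g). \tag{18}
$$

If $x\in S^1$, then $x+[-1,1]^n\subseteq K$. A walk from $x$ must therefore choose some coordinate twice before it leaves $K$, so $\Pr(\sigma\le k)\le k^2/n$. By (10) and (13), $\theta_1(x)\le2/\sqrt n$. Consequently,

$$
\mathcal N_{S^1}(g)\le8\sqrt n\,\mathcal D_{c_1}(g).
$$

Use Proposition 4.4 for the first term of (18), this estimate and $\ell^2\le C\sqrt n$ for the second, and (14) for the third. The result is $V(g)\le Cn^2(R/r)^2\mathcal D_{c_1}(g)$. The upper bounds now follow from (5) and (4).

For the lower bound, take $f(x)=x_1$, so that $V(f)\ge|S|R^2/12$. Start a walk at a uniform point of the box, and let $\sigma$ be its exit time. Its first coordinate is a martingale whose increments have variance $1/n$. The point chosen by DHR lies on one of two such walks, so Doob's $L^2$ inequality gives

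$$
\mathcal D_Q(f)\le4|S|\,E\sigma/n .
$$

Run the walk with a Poisson clock of rate $n$. Its coordinates become independent walks of rate one. Thus $E\sigma/n\le\int_0^\infty h(t)^{n-1}dt$, where $h(t)$ is the probability that one such walk, started uniformly in $\{0,\dots,r\}$, has not left by time $t$.

The displacement $\xi_t$ of that walk has $E\xi_t^2=t$ and $E\xi_t^4=t+3t^2$. For $t\ge1$, the Paley–Zygmund inequality gives $\Pr(|\xi_t|\ge\sqrt t/2)\ge9/64$. For $1\le t\le r^2$, it follows that

$$
1-h(t)\ge\frac{E\min\{|\xi_t|,r+1\}}{r+1}\ge\frac{\sqrt t}{Cr}.
$$

For $t\ge r^2$, the principal eigenvalue of the killed walk gives $h(t)\le e^{-t/(Cr^2)}$. Hence $h(t)\le e^{-\sqrt t/(Cr)}$ for all $t\ge1$, and $E\sigma/n\le1+Cr^2/n^2\le Cr^2/n^2$. The claim follows from $t_{\rm rel}\ge V(f)/\mathcal D_Q(f)$. □

Consider a cube of side $m$, or a wedge cut from it by a hyperplane through its center. After a translation and coordinate reflections, either set is down-closed and satisfies (15) with $R=m-1$ and $r=R/2$.

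**Corollary 4.8.** *If $n\ge2$ and $m\ge80n(1+\log n)+1$, the mixing time on such a cube or wedge is at most $Cn^2(n\log m+\log(1/\epsilon))$, for every $H$ and every initial state.*

Corollaries 4.5 and 4.6 of [3] have a coefficient of order $n^3m^2L^2$ in place of $n^2$.

### 4.3 Multiple Cubes and Isolated Points

The examples in Sections 4.3 and 4.4 of [3] are product sets. For fixed $L$ and hops of length $I$, the coefficient of the logarithm in (1) has order $n^{I+2}$ on these sets. We lower the exponent to $I$ and show that it cannot be lowered further.

**Corollary 4.9.** *Let $S=A_1\times\cdots\times A_n$, where $|A_i|\le m$ and consecutive elements of each $A_i$ differ by at most $I$. Then*

$$
t_{\rm rel}(Q)\le1+(2n)^Im^2 .
$$

*If $n\ge2$, $H=\{1,\dots,L\}^n$, $S=A^n$, and the largest gap in $A$ equals $I$, then $t_{\rm rel}(Q)=\Theta(n^I)$, with constants depending only on $L$.*

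*Proof.* A product of paths with at most $m$ vertices each and unit conductances has gap at least $4/m^2$. The upper bound follows from (5) and (7).

For the lower bound, let $a$ and $a+I$ be consecutive in $A$, and let $f$ be the indicator of $\{x_1\le a\}$. Then $V(f)\ge|S|/L^2$. Let $h_t$ be the kernel of the rate-one walk killed outside $\{1,\dots,L\}$. Its operator norm is $e^{-\mu t}$, where $\mu>0$ depends only on $L$. Using a Poisson clock again,

$$
G(x,y)=n\int_0^\infty\prod_ih_t(x_i,y_i)\,dt .
$$

Crossing the gap by time $t$ requires at least $I$ jumps of the first coordinate, which has probability at most $t^I/I!$. Since $\log G\le G$ entrywise, Theorem 4.2 gives

$$
\mathcal D_Q(f)\le2\mathcal D_G(f)\le2n|S|\int_0^\infty\frac{t^I}{I!}e^{-\mu(n-1)t}dt=\frac{2n|S|}{(\mu(n-1))^{I+1}} .\qquad\square
$$

### 4.4 The Diagonal

For the diagonal of a cube, [3] obtains the coefficient $4n(2n)^nL^4$ and suggests that DHR is slow. We confirm this and reduce the upper bound to a single exponential.

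**Corollary 4.10.** *If $S$ is the diagonal of $H=\{1,\dots,L\}^n$, then*

$$
2^{n-2}\le t_{\rm rel}(Q)\le1+\tfrac12(2e)^nL^2 .
$$

*Proof.* Consecutive diagonal points satisfy $W^n(x,x+\mathbf 1)=n!/(2n)^n\ge(2e)^{-n}$. Hence $\operatorname{gap}(c_n)\ge2(2e)^{-n}/L^2$, and (5) gives the upper bound.

A walk from the corner $x=\mathbf 1$ can reach another point of $S$ only if its first move in every coordinate is upward. Thus $1-q_{xx}\le2^{1-n}$. The indicator $f$ of $x$ has $\mathcal D_Q(f)=1-q_{xx}$ and $V(f)\ge1/2$, which gives the lower bound. □

The same lower bound, with the same proof, holds for the lattice points of $\operatorname{conv}(\{0\}\cup[r,2r]^n)$ in $H=\{0,\dots,2r\}^n$, however large the integer $r$ is. So the conclusion of Theorem 4.7 does not extend to all well-rounded convex bodies.

## 5 DHR Relaxation Time When π is Arbitrary

The perturbation argument of Holley and Stroock [8] carries all the preceding relaxation time bounds over to the Metropolis chain $P$.

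**Theorem 5.1.** *For every $S$ and every $\pi>0$, the eigenvalues of $P$ are nonnegative, and*

$$
a_\pi\,t_{\rm rel}(Q)\le t_{\rm rel}(P)\le a_\pi^{-1}t_{\rm rel}(Q).
$$

*In particular, for every family $\Gamma$ of canonical paths,*

$$
\tau_x(\epsilon)\le\bigg\lceil\frac1{a_\pi}\Big(1+4(2n)^I\frac{\gamma S(\Gamma)}{|S|}\Big)\log\frac1{\pi(x)\epsilon}\bigg\rceil .
$$

*Proof.* The off-diagonal conductances of $P$ are $c(x,y)=q_{xy}\min\{\pi(x),\pi(y)\}$. Both $\mathcal D_c/\mathcal D_Q$ and $V_\pi/V$ lie between $\min\pi$ and $\max\pi$. This proves the comparison.

For positivity, use the notation of the proof of Theorem 4.2. Let $J_u$ be the set of visits at which $\pi>u$. Then

$$
\mathcal D_c(f)=\int_0^\infty\nu\Big[\frac1m\sum_{i<j;\ i,j\in J_u}(f_i-f_j)^2\Big]du\le\int_0^\infty\nu\Big[\sum_{i\in J_u}f_i^2\Big]du=\langle f,f\rangle_\pi .
$$

Thus $\langle f,Pf\rangle_\pi\ge0$. The mixing bound follows from (4) and (6). □

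The exponent in the factor $a_\pi^{-1}$ is optimal. On a large square, $t_{\rm rel}(Q)\le C$ by Theorem 4.7. Give one point weight $1$ and every other point weight $a<1$, where $|S|\ge1+1/a$. The heavy point has probability at most $1/2$, and the chain leaves it with probability at most $a$. Testing its indicator gives $t_{\rm rel}(P)\ge1/(2a)$.

The factor $a_\pi^{-1}$ can be avoided by evaluating $\pi$ at every feasible point of the list and using $Q_\pi$, the chain of Section 2 with $w=\pi$. This variant of DHR is the analogue of conditional Hit-and-Run [4].

**Theorem 5.2.** *For every $S$, every $\pi>0$ and every family $\Gamma=\{\gamma_{xy}\}$ of canonical paths,*

$$
t_{\rm rel}(Q_\pi)\le1+4(2n)^I\max_{(u,v)}\frac{\sum_{\gamma_{xy}\ni(u,v)}\pi(x)\pi(y)|\gamma_{xy}|}{\min\{\pi(u),\pi(v)\}} .
$$

*Proof.* With $w=\pi$, the proof of (5) gives $t_{\rm rel}(Q_\pi)\le1+1/\operatorname{gap}_\pi(c)$. Since $\theta_k\le1/\pi$, inequality (7) becomes $c(u,v)\ge\min\{\pi(u),\pi(v)\}/(4(2n)^I)$. Cauchy–Schwarz along the paths gives

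$$
V_\pi(f)\le\frac12\sum_{(u,v)}(f(u)-f(v))^2\sum_{\gamma_{xy}\ni(u,v)}\pi(x)\pi(y)|\gamma_{xy}| .
$$

Combining these three estimates proves the theorem. □

## 6 Conclusions

For a uniform target, the relaxation time of DHR on any set is determined, within a logarithmic factor, by the logarithm of the Green function. The size of the enclosing hyper-rectangle drops out of the canonical path bound. On large down-closed convex sets, the relaxation time is $O(n^2R^2/r^2)$ regardless of the mesh, and boxes attain this order. Two questions remain open here: whether the mesh conditions in Theorems 4.5 and 4.7 can be weakened, and whether the Metropolis chain has mesh-independent bounds, polynomial in $\log(1/a_\pi)$, for log-concave targets.
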